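# A NEARLY SQUARE-ROOT LOWER BOUND ON THE NUMBER OF NEWTON SYSTEMS USED BY RANDOMIZED METHODS FOR THE MONOTONE SEMIDEFINITE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interior-point methods solve the monotone linear complementarity problem over a symmetric cone of rank $r$ with $O(\sqrt r\log\frac r\varepsilon)$ Newton systems. We prove that the exponent $1/2$ is optimal on semidefinite cones in the following oracle model. Each call returns the exact solution of one Newton system, with any monotone scaling and any right-hand side. Adjoint systems and products are also available, and all other computation is free. Every deterministic or randomized algorithm needs $\Omega(\sqrt r/\log^2r)$ calls just to halve the gap of a given central point. On a Cartesian product of symmetric cones, the same bound holds with $r$ replaced by the largest rank of a simple factor. Hence the best known bounds for the Cartesian $P_*(\kappa)$-SCLCP are optimal in this model up to logarithmic factors, when $\kappa$ and the number of factors are fixed and $1/\varepsilon$ is polynomial in $r$.

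**Key words:** interior-point methods, linear complementarity problem, Euclidean Jordan algebras, Newton system, oracle complexity, randomized lower bound

**Mathematics Subject Classification:** 90C33, 90C51, 90C60

## 1 Introduction

Let $\mathcal V_1,\dots,\mathcal V_N$ be simple Euclidean Jordan algebras of ranks $r_1,\dots,r_N$. Their product $\mathcal V$ has rank $r=\sum_jr_j$, identity $e$ and cone of squares $\mathcal K$. We put $\bar r=\max_jr_j$. Given a linear transformation $\mathcal A$ of $\mathcal V$ and $q\in\mathcal V$, the linear complementarity problem over symmetric cones (SCLCP) asks for a pair with

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad\langle x,s\rangle=0.$$

The problem is monotone if $\langle h,\mathcal Ah\rangle\ge0$ for all $h$. Monotone problems belong to the Cartesian $P_*(\kappa)$ class of Luo and Xiu [14] for every $\kappa\ge0$.

Much work on interior-point methods (IPMs) has sought better iteration bounds through new search directions, in particular through kernel functions [3]. For the Cartesian $P_*(\kappa)$-SCLCP, Cai, Li, El Ghami, Steihaug and Wang [5] obtain $O((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$ iterations with large updates and $O((1+2\kappa)\sqrt r\log\frac r\varepsilon)$ with small updates. On the orthant, Ma, Végh and Vladu [15] recently improved the dependence on $\kappa$. The factor $\sqrt r$ goes back to the first IPMs for the semidefinite problem [11]. This raises the question of whether any choice of directions, scalings and step sizes can lower its exponent.

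The classical lower bounds restrict the iterates. Todd and Ye [19] give $\Omega(r^{1/3})$ iterations for a class of long-step methods. Deza, Nematollahi and Terlaky [7] come within logarithmic factors of $\sqrt r$ for methods that follow the central path. Allamigeon, Gaubert and Vandame [1] treat the central paths of arbitrary self-concordant barriers. Information-based bounds put no restriction on the iterates, but those of [4, 6, 8, 17, 18] concern gradients or matrix-vector products, and a single linear solve can do the work of many products.

In this paper, we prove a lower bound for all algorithms that access $\mathcal A$ through the calls

$$(\mathcal H,c)\mapsto(\mathcal A+\mathcal H)^{-1}c,\qquad(\mathcal H,c)\mapsto(\mathcal A^*+\mathcal H)^{-1}c,\qquad c\mapsto\mathcal Ac,\qquad c\mapsto\mathcal A^*c.\tag{1.1}$$

Here $\mathcal H$ is any monotone linear transformation, and the answers are exact. The algorithm knows $q$. It may use randomization, unlimited memory and any measurable computation between calls.

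The Nesterov–Todd direction of any kernel function is one call, with $\mathcal H=P(w)^{-1}$ for the scaling point $w$. Other barriers, higher-order correctors and infeasible steps are also covered. So are random right-hand sides, which Lee and Sidford [13] use to estimate barrier weights. Each right-hand side counts as one call. Forming a whole inverse, as in the recent method of Jiang, Kyng and Zöcklein [10], therefore counts as many calls.

Our main result is Theorem 5.5. It gives a distribution of strongly monotone problems, all having $(e,e)$ as a central point, on which every algorithm needs

$$\Omega\left(\frac{\sqrt{\bar r}}{\log^2\bar r}\right)$$

calls to find a nearly feasible pair with $\langle x,s\rangle\le\bar r/2$. On a semidefinite cone, this is the task of halving the initial gap. The bound says nothing about products of factors of small rank, such as the orthant.

The hard problem is a chain, in the spirit of Nemirovski and Yudin [17]. A link is a pair of hidden unit vectors $p,p'$. The cone constraint turns a large component along $pp^T-p'p'^T$ into a large component along $pp^T+p'p'^T$, and $\mathcal A$ passes the latter to the next link. A linear system cannot make the first conversion unless its scaling already depends on the link. The main work is to show that past answers do not expose links ahead of time. We use rotational invariance and truncated likelihood ratios, two tools familiar from matrix-vector lower bounds [4, 18].

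Section 2 collects the tools. Section 3 constructs the hard problem, and Section 4 describes its exploration by products. Section 5 analyzes this exploration, uses it to simulate exact Newton systems, and derives the lower bound. Section 6 contains concluding remarks.

## 2 Preliminaries

Until Section 5.5, $\mathcal V$ is the algebra $\mathbb S^r$ of real symmetric matrices of order $r$. Its dimension is $n=r(r+1)/2$, and $\langle x,y\rangle=\operatorname{tr}(xy)$. We write $\|x\|$ for the Frobenius norm and $\|x\|_2$ for the spectral norm. For a transformation, $\|\cdot\|$ is the operator norm. The orthogonal projections onto a subspace $E$ and onto its complement are $\Pi_E$ and $\Pi_E^\perp$. In estimates, $C$ and $c$ denote positive absolute constants that may change from line to line.

We use three standard facts; see [12, 20] for the first two.

**(F1)** Let $\zeta$ be uniform on the unit sphere in dimension $d\ge3$. Then $\mathbf E\exp\langle v,\zeta\rangle\le\exp(\|v\|^2/2d)$. For a unit vector $v$,

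$$\mathbf P(|\langle v,\zeta\rangle|\ge\theta)\le2\exp(-d\theta^2/2),\qquad\mathbf E\exp(d\langle v,\zeta\rangle^2/4)\le\sqrt2,$$

and the density of $\langle v,\zeta\rangle$ at $\theta$ is at most $\sqrt d\exp(-(d-3)\theta^2/2)$. A $1$-Lipschitz function of one or two independent copies of $\zeta$ deviates from its mean by $\theta$ with probability at most $2\exp(-cd\theta^2)$.

**(F2)** The singular values of a standard Gaussian $d\times k$ matrix, $d\ge k$, lie within $\sqrt k+\theta$ of $\sqrt d$ with probability at least $1-2\exp(-\theta^2/2)$.

**(F3)** Suppose that the law of a random object is invariant under the orthogonal group of a subspace $F$. Let $\iota$ be an invariant function of the object, and let $v\in F$ be a unit vector that depends on it equivariantly. Then $v$ is uniform and independent of $\iota$. Given $(\iota,v)$, the law is invariant under the orthogonal group of $F\cap v^\perp$. Any other invariance that fixes $(\iota,v)$ is retained.

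The first lemma is Minty's parametrization [16] in the form that we need.

**Lemma 2.1.** *Let $\|\mathcal T\|\le1-1/r$, $\mathcal A=(I-\mathcal T)(I+\mathcal T)^{-1}$ and $q=e-\mathcal Ae$. Then $\|\mathcal A\|\le2r$ and $\langle d,\mathcal Ad\rangle\ge\|d\|^2/(2r)$ for all $d$. For all $x,s$,*

$$x-s=\mathcal T(x+s-2e)-(I+\mathcal T)(s-\mathcal Ax-q).\tag{2.1}$$

*Each call (1.1) can be answered by one call of the form*

$$(\mathcal D,c)\mapsto(h,\mathcal Th),\qquad h=(I-\mathcal D\mathcal T)^{-1}c,\qquad\|\mathcal D\|\le1,\tag{2.2}$$

*or by one such call with $\mathcal T^*$ in place of $\mathcal T$.*

*Proof.* If $d=(I+\mathcal T)h$, then $\mathcal Ad=(I-\mathcal T)h$ and $\langle d,\mathcal Ad\rangle=\|h\|^2-\|\mathcal Th\|^2$. This gives the two bounds and (2.1). The equation $(\mathcal A+\mathcal H)d=c$ becomes $(I-\mathcal D\mathcal T)h=(I+\mathcal H)^{-1}c$ with $\mathcal D=(I+\mathcal H)^{-1}(I-\mathcal H)$. Monotonicity of $\mathcal H$ gives $\|\mathcal D\|\le1$. A product corresponds to $\mathcal D=-I$. Finally, $\mathcal A^*$ is obtained from $\mathcal T^*$ by the same formula. $\square$

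**Lemma 2.2.** *If $\|\Pi_E\Pi_F\|\le1/2$, then $\|\Pi_{E+F}h\|\le2\|\Pi_Eh\|+2\|\Pi_Fh\|$ for all $h$.*

*Proof.* Write a unit vector of $E+F$ as $v+v'$ with $v\in E$ and $v'\in F$. Then $\|v\|^2+\|v'\|^2\le2$. Taking the inner product with $h$ proves the claim. $\square$

For $p$ uniform on the unit sphere of $\mathbf R^r$, let $\Lambda(S)=\log\mathbf E\exp(p^TSp)$.

**Lemma 2.3.** *Let $S,G\in\mathbb S^r$ be traceless, and let $M=S+G$ satisfy $\|M\|_2\le\vartheta r$ with $\vartheta\le1/8$. Then*

$$\Lambda(S+G)-\Lambda(S)\le\frac2{r^2}\langle G,M\rangle+4\vartheta\left(\frac{4\|M\|}{r^2}+\frac6r\right)\|G\|.$$

*Proof.* Let $\mathbf E_M$ refer to the density proportional to $\exp\Phi$, where $\Phi=p^TMp$. By convexity of $\Lambda$, the left-hand side is at most $\mathbf E_M\,p^TGp$.

Let $\Theta$ be the maximum of $(\mathbf E_M(p^TBp)^2)^{1/2}$ over traceless $B\in\mathbb S^r$ with $\|B\|=1$. Take such a $B$ and put $f=p^TBp$. With the spherical Laplacian and gradient,

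$$\mathcal Lf:=\Delta f+\nabla f\cdot\nabla\Phi=-2rf+4p^TBMp-4f\Phi=-2rf+\frac4r\langle B,M\rangle+\rho.$$

Here $\rho=4p^TB'p-4f\Phi$, and $B'$ is the traceless part of $(BM+MB)/2$. Since $\|B'\|\le\vartheta r$ and $|\Phi|\le\vartheta r$, we have $(\mathbf E_M\rho^2)^{1/2}\le8\vartheta r\Theta$.

Integration by parts gives

$$-\mathbf E_Mf\mathcal Lf=\mathbf E_M|\nabla f|^2\le4\,\mathbf E_M\,p^TB^2p\le\frac4r+4\Theta.$$

For a maximizing $B$, this yields

$$2r\Theta^2\le\frac4r\|M\|\Theta+8\vartheta r\Theta^2+\frac4r+4\Theta.$$

Hence $\Theta\le4\|M\|/r^2+6/r$. For every $B$, the identity $\mathbf E_M\mathcal Lf=0$ gives $\mathbf E_Mf\le2\langle B,M\rangle/r^2+4\vartheta\Theta$. Taking $B=G/\|G\|$ completes the proof. $\square$

## 3 A Random Monotone Transformation and its Properties

Let $\chi>0$ be a sufficiently small absolute constant, and let $r$ be sufficiently large in terms of $\chi$. The constants $C,c$ do not depend on $\chi$. Put

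$$L=\left\lfloor\frac{\chi^3\sqrt r}{\log r}\right\rfloor,\quad\nu=\frac\chi{\sqrt r},\quad R=\left\lfloor\frac n{2500}\right\rfloor,\quad\delta=\frac{30\log r}r,\quad\gamma=1-\frac2r,\quad\lambda=r^{-3},\quad\tau=r^{-20}.$$

An event is *negligible* if its probability is at most $\exp(-c_\chi\sqrt r)$, where $c_\chi>0$ depends only on $\chi$. A union of polynomially many negligible events is negligible.

For $k=1,\dots,L$, take uniform unit vectors $p_k,p_k'\in\mathbf R^r$ and standard Gaussian vectors $g_k,g_k'\in\mathcal V$, all independent. The $k$-th *link* consists of

$$a_k^\circ=\frac{p_kp_k^T+p_k'p_k'^T-2e/r}{\sqrt2},\qquad b_k^\circ=\frac{p_kp_k^T-p_k'p_k'^T}{\sqrt2},\qquad a_k=a_k^\circ+\lambda g_k,\qquad b_k=b_k^\circ+\lambda g_k'.$$

Put $a_0=-e/\sqrt r$. The vector $a_L$ is not used. Apply the Gram–Schmidt process to $a_0,\dots,a_{L-1}$ and, separately, to $b_1,\dots,b_L$. This gives orthonormal bases $\hat a_0,\dots,\hat a_{L-1}$ and $\hat b_1,\dots,\hat b_L$ of two subspaces $P$ and $P'$.

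Let $\mathcal W$ be the partial isometry of rank $R$ that satisfies

$$\mathcal W\hat a_{k-1}=\hat b_k,\qquad k=1,\dots,L,\tag{3.1}$$

and whose restriction to $P^\perp$ is a uniformly random partial isometry of rank $R-L$ into $P'^\perp$. Note that $\mathcal W^*\hat b_k=\hat a_{k-1}$. With an independent standard Gaussian transformation $\mathcal G$ of $\mathcal V$, define

$$\mathcal T=\gamma\mathcal W+\tau\mathcal G,\qquad\mathcal A=(I-\mathcal T)(I+\mathcal T)^{-1},\qquad q=e-\mathcal Ae.\tag{3.2}$$

If $\|\mathcal G\|\le n$, Lemma 2.1 applies. On the negligible event $\|\mathcal G\|>n$, we take $\mathcal A=I$ instead.

The random part of $\mathcal W$ has the same nonzero singular values as the chain (3.1), so that adjoint calls cannot separate the two. The perturbations of sizes $\lambda$ and $\tau$ limit what can be read from exact real numbers.

**Lemma 3.1.** *With probability at least $1-r^{-2}$, the following hold.*

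*(3-a) The Gram matrices of $a_0,\dots,a_{L-1}$ and of $b_1,\dots,b_L$ differ from the identity by at most $\delta$ in each entry.*

*(3-b) $\|a_k-a_k^\circ\|\le r^{-2}$ and $\|b_k-b_k^\circ\|\le r^{-2}$ for all $k\ge1$. Moreover, $\|\sum_k(p_kp_k^T+p_k'p_k'^T)\|_2\le2$ and $\|\mathcal G\|\le n$.*

*Under (3-a), one has $\hat a_k=a_k+\sum_{j\le k}c_{kj}a_j$ with $|c_{kj}|\le C\delta$, and similarly for $\hat b_k$.*

*Proof.* For unit vectors, $\langle pp^T-e/r,\,p'p'^T-e/r\rangle=(p^Tp')^2-1/r$. By (F1), all squared inner products between the $2L$ unit vectors are at most $10\log r/r$, except with probability $O(r^{-4})$. Property (3-b) fails only on a negligible event, by (F2) and $L=o(r)$. Together they give (3-a).

Since $L\delta=o(1)$, the inverse of each principal submatrix of a Gram matrix has $\ell_\infty$ operator norm at most $2$. The projection of $a_k$ onto its predecessors thus has coefficients of size at most $2\delta$. The normalizing factor is $1+O(\delta)$. $\square$

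The next lemma shows that any pair with a small gap is correlated with the end of the chain.

**Lemma 3.2.** *Assume (3-a) and (3-b). Let $x,s\in\mathcal K$ satisfy $\|s-\mathcal Ax-q\|\le1/20$ and $\langle x,s\rangle\le r/2+1$. Then*

$$\langle\hat a_{L-1},x+s\rangle>\frac{\|x+s\|}{5\sqrt r}.$$

*Proof.* Put $y=x+s$ and $z=x-s$. By (2.1), $\|z\|\le\|y-2e\|+0.1$. Since $\|y-2e\|\le\operatorname{tr}y+2\sqrt r$,

$$2r+4\ge\|y\|^2-\|z\|^2\ge3.8\operatorname{tr}y-4r-0.4\sqrt r-0.01.$$

Thus $\|y\|\le\operatorname{tr}y\le1.6r$. From (2.1), (3.1) and (3.2), we obtain

$$\langle\hat b_k,z\rangle=\langle\hat a_{k-1},y-2e\rangle+O(1).\tag{3.3}$$

For every $p$ we have $|p^Tzp|\le p^Typ$. Therefore $\langle a_k^\circ,y\rangle\ge\langle b_k^\circ,z\rangle-3$. By (3-b), both $\sum_j|\langle a_j,y\rangle|$ and $\sum_j|\langle b_j,z\rangle|$ are at most $Cr$. Lemma 3.1 then gives, for $1\le k<L$,

$$\langle\hat a_k,y-2e\rangle=\langle\hat a_k,y\rangle\ge\langle\hat b_k,z\rangle-C\log r.\tag{3.4}$$

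Moreover, $\langle\hat a_0,y-2e\rangle=(2r-\operatorname{tr}y)/\sqrt r\ge0.4\sqrt r$. Iterating (3.3) and (3.4), we conclude that

$$\langle\hat a_{L-1},y\rangle\ge0.4\sqrt r-CL\log r\ge\frac{\sqrt r}3>\frac{\|y\|}{5\sqrt r}.\qquad\square$$

## 4 Product-based Exploration of the Transformation

We first consider methods that access $\mathcal W$ through products. It is convenient to give them some extra information, as described in Figure 1.

---

**Generic exploration of $\mathcal W$**

**begin**

$E:=\{0\}$; $E':=\{0\}$;

**for** $t=1,\dots,L-1$ **do**

1. the method selects $h\in\mathcal V$ and a direction, forward or backward (for $t=1$, it selects $h=e$ and backward);
2. disclose $\hat a_{t-1}$ and $\hat b_t$, and adjoin them to $E$ and $E'$, respectively;
3. **if** forward, put $u:=\Pi_E^\perp h/\|\Pi_E^\perp h\|$, disclose $\mathcal Wu$ and $\mathcal W^*\mathcal Wu$, adjoin $u$ and $\mathcal W^*\mathcal Wu$ to $E$, and adjoin $\mathcal Wu$ to $E'$;
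4. **if** backward, do the same with $(\mathcal W^*,E',E)$ in place of $(\mathcal W,E,E')$;

**end**

---

Figure 1: Generic exploration of $\mathcal W$

If the projection of $h$ vanishes, $u$ is a unit vector of the relevant complement, chosen by a fixed rule that depends only on that subspace. The selection in line 1 uses only the earlier steps. We fix the random numbers of the method, since all estimates below are uniform in them.

At all times $\mathcal WE\subseteq E'$ and $\mathcal W^*E'\subseteq E$, and both restrictions are known to the method. In particular, a forward step provides $\mathcal Wh$ and a backward step provides $\mathcal W^*h$.

In a forward step, put $\sigma=\|\mathcal Wu\|^2$ and write

$$\mathcal Wu=\sqrt\sigma\,\eta,\qquad\mathcal W^*\mathcal Wu=\sigma u+\sqrt{\sigma(1-\sigma)}\,\zeta,$$

with unit vectors $\eta,\zeta$. A vector whose coefficient is zero is omitted. We call $u$ a *query vector* and $\eta,\zeta$ *fresh vectors*. The vectors $u,\zeta$ are on the *input side*, and $\eta$ is on the *output side*. In a backward step the sides are exchanged. By (3.1), a forward step satisfies, for every $k$,

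$$\sqrt\sigma\,\langle\hat b_k,\eta\rangle=\langle\hat a_{k-1},u\rangle,\qquad\sqrt\sigma\,\langle\hat a_{k-1},\zeta\rangle=\sqrt{1-\sigma}\,\langle\hat a_{k-1},u\rangle.\tag{4.1}$$

List the query and fresh vectors of the input side, in order of appearance, as $v_1,v_2,\dots$. They are orthonormal. Let $U$ be their span and $Q$ the span of the query vectors among them. Define $U'$ and $Q'$ on the output side. Because of the first step, all fresh vectors are orthogonal to $e$.

The exploration is *regular at time $t$*, an event denoted by $\mathfrak R_t$, if (3-a) holds, $\sigma\ge1/4000$ in each of the first $t$ steps, and after these steps

$$\|\Pi_Qa_k\|\le\nu\quad(0\le k<L),\qquad\|\Pi_{Q'}b_k\|\le\nu\quad(1\le k\le L).\tag{4.2}$$

For $1\le i<L$, let $\tilde E=U+\operatorname{span}\{a_k:k\ne i\}$. Let $\tilde v_1,\tilde v_2,\dots$ be the vectors that the Gram–Schmidt process produces when $v_1,v_2,\dots$ are appended to the list of the $a_k$, $k\ne i$. For $1\le i\le L$, define $\tilde E'$ in the same way on the output side.

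**Lemma 4.1.** *There is an absolute constant $C_1$ such that, with $\nu_1=C_1\nu$, the following hold on $\mathfrak R_t$:*

$$\|\Pi_U\hat a_k\|\le\nu_1/2\quad\text{for all }k;\tag{4-a}$$

$$\|\Pi_E\hat a_k\|\le\nu_1\quad\text{for }k\ge t;\tag{4-b}$$

$$\|\Pi_{\tilde E}a_i\|\le\nu_1;\tag{4-c}$$

$$\sum_j\|\tilde v_j-v_j\|^2\le4L\nu_1^2=o(1).\tag{4-d}$$

*The corresponding statements hold on the output side.*

*Proof.* Lemma 3.1 and (4.2) give $\|\Pi_Q\hat a_k\|\le2\nu$ and $\|\Pi_{Q'}\hat b_k\|\le2\nu$. By (4.1) and its backward version, each coordinate along a fresh vector is a bounded multiple of a coordinate along the query vector of the same step. Hence $\|\Pi_U\hat a_k\|\le C\nu$, which gives (4-a).

It follows that $\|\Pi_U\Pi_P\|\le C\nu\sqrt L=o(1)$. So Lemma 2.2 applies to any subspaces of $U$ and $P$. Since $E=U+\operatorname{span}\{\hat a_k:k<t\}$, we get (4-b).

By (3-a), the projection of $a_i$ onto the span of the other $a_k$ has norm at most $2\delta\sqrt L=o(\nu)$. The coefficients of $a_i$ in the basis $(\hat a_k)$ therefore have absolute sum at most $2$, and $\|\Pi_Ua_i\|\le C\nu$. Lemma 2.2 gives (4-c).

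Finally, the projection of $v_j$ onto the span of its predecessors in the extended list has norm at most $2\|\Pi_Pv_j\|$. Thus $\|\tilde v_j-v_j\|\le4\|\Pi_Pv_j\|$, and (4-a) gives (4-d). $\square$

Let $\mathcal W_0$ be the restriction of $\mathcal W$ to $(E+P)^\perp$. It is a partial isometry into $(E'+P')^\perp$. Denote its initial and final spaces by $F_0$ and $F_0'$.

**Lemma 4.2.** *Given all links and the first $t$ steps, $F_0$ and $F_0'$ are independent uniform subspaces of $(E+P)^\perp$ and $(E'+P')^\perp$. For a fixed vector $h$ and a fixed subspace $Z$ of dimension at most $R$, outside a negligible event,*

$$\|\mathcal Wh\|^2\ge\frac{\|\Pi_{E+P}^\perp h\|^2}{3000},\qquad\|\Pi_{F_0}\Pi_Z\|\le\frac18.$$

*The corresponding statements hold on the output side.*

*Proof.* By induction and (F3), the conditional law of $\mathcal W_0$ is invariant under the orthogonal groups of its domain and its codomain. Its rank is determined by the conditioning and lies between $R-3L$ and $R$. This proves the first assertion. The first inequality follows from (F1), since $\|\mathcal Wh\|\ge\|\Pi_{F_0}h\|$.

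Represent $F_0$ as the range of a Gaussian matrix $\Gamma$. By (F2), outside a negligible event, $\|\Pi_Z\Gamma\|\le3\sqrt R$ and the least singular value of $\Gamma$ is at least $\sqrt n/2$. The quotient is at most $6/50<1/8$. $\square$

## 5 Analysis and Complexity of the Algorithms

### 5.1 Information about an undisclosed link

Fix $0\le t<i\le L$, and consider the exploration after $t$ steps. Put

$$\alpha=\Pi_{\tilde E}a_i,\qquad\beta=\Pi_{\tilde E'}b_i.$$

Let $\mathfrak F$ be the $\sigma$-field generated by all links other than the $i$-th, the first $t$ steps, and $\alpha,\beta,\|a_i\|,\|b_i\|$. Note that $\mathfrak R_t\in\mathfrak F$. For $i=L$, every term that involves $a_i$ or $a_i^\circ$ is omitted, here and in the next lemma.

**Lemma 5.1.** *(a) Let $H,H'\in\mathcal V$ be $\mathfrak F$-measurable, with $\|H\|^2+\|H'\|^2\le1$. Suppose that $H$ is orthogonal to the fresh vectors of the input side and $H'$ to those of the output side. Then the event*

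$$\mathfrak R_t\cap\{\langle H,a_i^\circ\rangle+\langle H',b_i^\circ\rangle\ge\nu/3\}$$

*is negligible.*

*(b) Let $\mathcal B$ be an $\mathfrak F$-measurable transformation with $\|\mathcal B\|\le1$. Then the event $\mathfrak R_t\cap\{|\langle a_i^\circ,\mathcal Bb_i^\circ\rangle|\ge1/10\}$ is negligible.*

*Proof.* We condition on the other links. Let $\pi$ be the law of $\omega=(p_i,p_i')$, and write $a^\circ,b^\circ$ for $a_i^\circ,b_i^\circ$. Since $n\nu_1^2\le C\chi^2r$, we may assume that $n\nu_1^2\le r/4$.

**Step 1: A reference law.** Under the reference law $\mathbf P_0$, the vectors $a_i,b_i$ are independent with law $N(0,I/n)$. The construction of $\mathcal W$ from the $a_k,b_k$ and the exploration are unchanged.

Let $\Omega,\Omega'$ be orthogonal transformations that fix the other $a_k$ and the other $b_k$, respectively. The reference law is invariant under

$$(a_i,b_i,\mathcal W)\mapsto(\Omega a_i,\ \Omega'b_i,\ \Omega'\mathcal W\Omega^{-1}).$$

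We generate $\mathfrak F$ in stages. First we record $\|a_i\|$ and $\|b_i\|$. Then we build orthonormal bases of $\tilde E$ and $\tilde E'$ one vector at a time, each time recording the new coordinate $\theta$ of $a_i$ or $b_i$. We start with bases of the spans of the other $a_k$ and $b_k$. We continue with the vectors $\tilde v_j$ of both sides, in the order of the exploration, and record the $v_j$ as well. The disclosures in line 2 add nothing, because $i>t$.

By (F3), at each stage the conditional law is invariant under the pairs $(\Omega,\Omega')$ that fix the basis vectors obtained so far. There are two kinds of stages.

- At a *chosen* stage, the basis vector comes from another link or from a query vector. It is determined by the past, and $\theta$ is a coordinate of a uniform point on a sphere of known radius.
- At a *fresh* stage, the basis vector comes from a fresh vector. It is equivariant, while $\theta$ is invariant. Given the past and $\theta$, it is therefore uniform on the unit sphere of the current complement.

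All these complements have dimension at least $n-3L$. Split $\alpha=\alpha_c+\alpha_f$ and $\beta=\beta_c+\beta_f$ according to the two kinds of stages. The matrices $\alpha_f$ and $\beta_f$ are traceless. On $\mathfrak R_t$, (4-c) gives $\|\alpha\|,\|\beta\|\le\nu_1$.

**Step 2: The likelihood ratio.** Let $\ell_\omega$ be the density on $\mathfrak F$ of the true law given $\omega$, with respect to $\mathbf P_0$. Under $\mathbf P_0$ and given $\mathfrak F$, the vectors $a_i-\alpha$ and $b_i-\beta$ are independent and uniform on their spheres. Hence $\ell_\omega$ is the ratio of the two densities of

$$(\alpha,\ \|a_i-\alpha\|^2,\ \beta,\ \|b_i-\beta\|^2),$$

computed as if $\tilde E$ and $\tilde E'$ were fixed.

For fixed $\tilde E$, the true law of $\alpha$ is $N(\Pi_{\tilde E}a^\circ,\lambda^2I)$ and its reference law is $N(0,I/n)$, in dimension at most $3L$. Under both laws, $\|a_i-\alpha\|^2$ is independent of $\alpha$. Its true density is at most $1/(2\lambda^2)$, because one of its independent summands is $\lambda^2$ times a chi-square variable with two degrees of freedom. On $\mathfrak R_t$ its value is $1+O(\delta)$. By Stirling's formula, its reference density there is at least $\exp(-C\log^2r)$. So on $\mathfrak R_t$,

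$$\ell_\omega\le r^{CL}\exp\left(\frac n2\left(\|\alpha\|^2+\|\beta\|^2\right)-\frac{\|\alpha-\Pi_{\tilde E}a^\circ\|^2+\|\beta-\Pi_{\tilde E'}b^\circ\|^2}{2\lambda^2}\right).$$

A first consequence is

$$\ell_\omega\le r^{CL}\exp(n\nu_1^2).\tag{5.1}$$

Next, use $-\|d\|^2/(2\lambda^2)\le\langle M,d\rangle+\lambda^2\|M\|^2/2$ with $d=\Pi_{\tilde E}a^\circ-\alpha$ and $M=n\alpha_f$, and likewise on the output side. Since $\lambda n\le1$, this gives $\ell_\omega\le r^{CL}Y_\omega$ on $\mathfrak R_t$, where

$$Y_\omega=\exp\left(\frac n2\left(\|\alpha_c\|^2+\|\beta_c\|^2-\|\alpha_f\|^2-\|\beta_f\|^2\right)+n\langle\alpha_f,a^\circ\rangle+n\langle\beta_f,b^\circ\rangle\right).$$

**Step 3: Proof of (b).** For fixed $\mathcal B$, the function $\omega\mapsto\langle a^\circ,\mathcal Bb^\circ\rangle$ is $C$-Lipschitz. It changes sign when $p_i$ and $p_i'$ are exchanged, so its mean is zero. By (F1) and (5.1), the event in (b) has probability at most $2r^{CL}\exp(C\chi^2r-cr)$. This is negligible for small $\chi$.

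**Step 4: Two martingale estimates.** Consider a chosen stage at which the sphere has squared radius in $[1/2,1+\delta]$. By (F1),

$$\mathbf E_0\left[\exp(n\theta^2/2)\,\mathbf 1_{|\theta|\le\nu_1}\mid\text{past}\right]\le C\sqrt n\,\exp\big((n\delta+3L+3)\nu_1^2\big)\le r^C.$$

On $\mathfrak R_t$, the conditions on the radius and on $\theta$ hold at every chosen stage. At a fresh stage with basis vector $\tilde v$, (F1) gives, for every fixed $M\in\mathcal V$,

$$\mathbf E_0\left[\exp\left(\theta\langle M,\tilde v\rangle-\frac{\theta^2\|M\|^2}{2(n-3L)}\right)\ \Big|\ \text{past}\right]\le1.\tag{5.2}$$

Apply (5.2) with $M=na^\circ$ on the input side and $M=nb^\circ$ on the output side, and multiply over all stages. Since $\|a^\circ\|^2\le1+(p_i^Tp_i')^2$ and $\|b^\circ\|\le1$, we obtain

$$\mathbf E_0[\mathbf 1_{\mathfrak R_t}Y_\omega]\le r^{CL}\exp\big(n\nu_1^2(p_i^Tp_i')^2\big).$$

Because $n\nu_1^2\le r/4$, integration over $\omega$ and (F1) give

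$$\mathbf E_0\left[\mathbf 1_{\mathfrak R_t}\int Y_\omega\,d\pi\right]\le r^{CL}.\tag{5.3}$$

Now apply (5.2) to multiples of $ww^T$, for a fixed unit vector $w\in\mathbf R^r$. This gives

$$\mathbf P_0\left(\mathfrak R_t,\ |w^T\alpha_fw|>5\nu_1/\sqrt r\right)\le2\exp\big(-25(n-3L)/(2r)\big),$$

and the same holds for $\beta_f$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^r$ points. It shows that the part of $\mathfrak R_t$ on which

$$\|\alpha_f\|_2\le10\nu_1/\sqrt r,\qquad\|\beta_f\|_2\le10\nu_1/\sqrt r\tag{5.4}$$

fails has reference probability at most $\exp(-r)$. By (5.1), this part is negligible under the true law as well.

**Step 5: Proof of (a).** We may replace $H,H'$ by their traceless parts. Put

$$S_\pm=\frac{n(\alpha_f\pm\beta_f)}{\sqrt2},\qquad G_\pm=\frac{\chi r(H\pm H')}{\sqrt2},\qquad X_\omega=\langle H,a^\circ\rangle+\langle H',b^\circ\rangle.$$

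Since $p_i$ and $p_i'$ are independent under $\pi$,

$$\log\frac{\int\exp(\chi rX_\omega)\,Y_\omega\,d\pi}{\int Y_\omega\,d\pi}=\sum_\pm\big(\Lambda(S_\pm+G_\pm)-\Lambda(S_\pm)\big).\tag{5.5}$$

Suppose that $\mathfrak R_t$ and (5.4) hold. Then

$$\|S_\pm+G_\pm\|_2\le C\chi r,\qquad\|S_\pm+G_\pm\|\le Cr^2\nu,\qquad\|G_\pm\|\le\chi r.$$

The orthogonality assumption and (4-d) give $|\langle H,\alpha_f\rangle|+|\langle H',\beta_f\rangle|=o(\nu)$. The mixed terms cancel in the sum

$$\sum_\pm\langle G_\pm,S_\pm\rangle=\chi rn\big(\langle H,\alpha_f\rangle+\langle H',\beta_f\rangle\big)=o(\chi r^3\nu).$$

By Lemma 2.3 with $\vartheta=C\chi$, the right-hand side of (5.5) is therefore at most $(C\chi+o(1))\chi r\nu$. For small $\chi$, this is at most $\chi r\nu/6$.

Markov's inequality and (5.3) now bound the true probability that $\mathfrak R_t$, (5.4) and $X_\omega\ge\nu/3$ all hold by

$$r^{CL}\exp\left(-\frac{\chi r\nu}3+\frac{\chi r\nu}6\right)\le\exp\left(C\chi^3\sqrt r-\frac{\chi^2\sqrt r}6\right).$$

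This is negligible for small $\chi$, and the proof is complete. $\square$

### 5.2 Regularity of the exploration

**Theorem 5.2.** *With probability at least $1-2r^{-2}$, properties (3-a) and (3-b) hold and the exploration is regular at every time $t\le L-1$.*

*Proof.* The event $\mathfrak R_0$ is (3-a). By Lemma 3.1, it suffices to show that $\mathfrak R_t\setminus\mathfrak R_{t+1}$ is negligible in the presence of (3-b).

Suppose that step $t+1$ is forward, with query vector $u$. Since $u$ is orthogonal to $a_0,\dots,a_t$, condition (4.2) can fail only for some $a_i$ with $i>t$. In that case $\langle H,a_i\rangle>\nu/2$ for one of

$$H=u,\qquad H=-u,\qquad H=\Pi_Qa_i/\|\Pi_Qa_i\|,$$

where $Q$ is taken at time $t$. These vectors are $\mathfrak F$-measurable, because $u$ is determined by the first $t$ steps and $\hat a_t$. They are also orthogonal to the fresh input vectors. By (3-b), $\langle H,a_i^\circ\rangle\ge\nu/3$, and Lemma 5.1(a) shows that this is negligible.

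For a backward step, $u$ is orthogonal to $b_1,\dots,b_{t+1}$. It is $\mathfrak F$-measurable for every $i>t+1$, so the same argument applies.

Finally, suppose that (4.2) holds at time $t+1$ and that the step is forward. Lemmas 2.2 and 4.1 give $\|\Pi_{E+P}u\|\le2\|\Pi_Pu\|\le4\nu\sqrt L=o(1)$. By Lemma 4.2, $\sigma\ge1/4000$ outside a negligible event. The backward case is the same. $\square$

### 5.3 Approximate solution of a Newton system by products

**Lemma 5.3.** *Let $c\in\mathcal V$ and a transformation $\mathcal D$ with $\|\mathcal D\|\le1$ be determined by the first $t\ge1$ steps. With $C\log r$ further steps, one can compute a vector that is within $\tau\|c\|$ of $(I-\gamma\mathcal D\mathcal W)^{-1}c$, provided that $\mathfrak R_t$ and (3-b) hold and a negligible event does not occur. The same is true for $\mathcal W^*$.*

*Proof.* Keep $E,E'$ fixed at their values at time $t$. The transformations

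$$\mathcal R=(I-\gamma\mathcal D\mathcal W\Pi_E)^{-1},\qquad\mathcal B=\gamma\,\Pi_E^\perp\mathcal R\mathcal D\,\Pi_{E'}^\perp$$

are known to the method, and $\|\mathcal R\|\le r$. Let $w\perp E'$ and $h=\gamma\mathcal R\mathcal Dw$. Then $h=\gamma\mathcal D(\mathcal W\Pi_Eh+w)$, so $\|h\|^2\le\|\Pi_Eh\|^2+\|w\|^2$. This proves $\|\mathcal B\|\le1$.

Let $F,F'$ be the initial and final spaces of $\mathcal W$. We claim that, outside a negligible event,

$$\|\Pi_F\mathcal B\,\Pi_{F'}\|\le1/2.\tag{5.6}$$

Put $P_1=\Pi_E^\perp P$ and $P_1'=\Pi_{E'}^\perp P'$. Then $\Pi_F\Pi_E^\perp=\Pi_{P_1}+\Pi_{F_0}$, and similarly on the output side. Thus

$$\|\Pi_F\mathcal B\,\Pi_{F'}\|\le\|\Pi_{P_1}\mathcal B\,\Pi_{P_1'}\|+\|\Pi_{P_1}\mathcal B\,\Pi_{F_0'}\|+\|\Pi_{F_0}\mathcal B\,\Pi_{F'}\|.$$

Each of the last two terms is at most $1/8$, by Lemma 4.2 with $Z=\mathcal B^*P_1$ and $Z=\mathcal BF'$, respectively.

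By (3-a) and (4-c), the bases $(\Pi_E^\perp a_k)_{t\le k<L}$ of $P_1$ and $(\Pi_{E'}^\perp b_i)_{t<i\le L}$ of $P_1'$ have Gram matrices within $o(1)$ of the identity in norm. So the first term is at most $1+o(1)$ times the norm of the matrix with entries $\langle a_k,\mathcal Bb_i\rangle$.

For $k\ne i$, apply Lemma 5.1(a) with $H=0$ and $H'=\pm\mathcal B^*a_k/2\in E'^\perp$. It bounds the entry by $\nu$ in absolute value. For $k=i$, Lemma 5.1(b) gives the bound $1/10+o(1)$. Since $L\nu=o(1)$, the first term is at most $1/10+o(1)$. This proves (5.6).

The required solution is

$$h=\mathcal R(c+\gamma\mathcal Dw),\qquad w=\sum_{j\ge0}(\mathcal W\mathcal B)^j\,\mathcal W\Pi_E^\perp\mathcal Rc.$$

Each term of the series costs one step. By (5.6), the $j$-th term has norm at most $2^{-j}r\|c\|$, so $C\log r$ terms suffice. For $\mathcal W^*$, exchange the two sides and apply the proof of (5.6) to the adjoint of the resulting $\mathcal B$. $\square$

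### 5.4 Simulation of exact answers

An algorithm could amplify the error in Lemma 5.3 by taking differences of answers. The Gaussian term in (3.2) allows us to hide this error.

**Lemma 5.4.** *Consider an algorithm that makes $m\le cL/\log r$ calls of the form (2.2) or its adjoint, for the transformation $\mathcal T$ in (3.2). There is a randomized exploration with at most $L-2$ steps such that the joint law of its output and the links is within total variation distance $r^{-2}$ of the corresponding law for the algorithm.*

*Proof.* Fix the links and $\mathcal W$. Let $X$ and $X'$ be the spans of the vectors $h$ returned so far by direct and adjoint calls, respectively. The answers determine $\mathcal T$ except for the block $\Pi_{X'}^\perp\mathcal T\Pi_X^\perp$.

In the *resampled process*, this block is replaced before each call by $\Pi_{X'}^\perp\gamma\mathcal W\Pi_X^\perp+\tau\Gamma$, where $\Gamma:X^\perp\to X'^\perp$ is a new standard Gaussian transformation. Outside a negligible event, all transformations that arise, including those with $\Gamma=0$, lie within $\tau r^3$ of $\gamma\mathcal W$. We compare both the true process and an exploration with the resampled process. We treat a direct call; an adjoint call is symmetric.

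**Step 1: Reduction of a call.** By a fixed rule, choose $\bar{\mathcal T}$ that agrees with the previous answers and has norm at most $1-1/r$. Write $\mathcal T-\bar{\mathcal T}=\mathcal N=\mathcal N_0+\tau\Gamma$, regarded as a map from $X^\perp$ to $X'^\perp$. Put

$$\bar{\mathcal R}=(I-\mathcal D\bar{\mathcal T})^{-1},\qquad c_1=\Pi_X^\perp\bar{\mathcal R}c,\qquad\mathcal D_1=\Pi_X^\perp\bar{\mathcal R}\mathcal D\,\Pi_{X'}^\perp,\qquad\xi(w)=c_1+\mathcal D_1w.$$

The answer is $h=\bar{\mathcal R}(c+\mathcal Dw)$ and $\mathcal Th=\bar{\mathcal T}h+w$, where $w\in X'^\perp$ solves $w=\mathcal N\xi(w)$. The call adds $\xi(w)$ to $X$.

If $c_1=0$, then $w=0$ and the answer is already known. Otherwise we scale the call so that $\|c_1\|=1$. On $X'^\perp$ we have

$$(I-\mathcal N\mathcal D_1)^{-1}=I+\mathcal N(I-\mathcal D\mathcal T)^{-1}\mathcal D.\tag{5.7}$$

Hence $\mathcal J=I-\mathcal N_0\mathcal D_1$ and its inverse have norm at most $3r$. Let $w_0$ be the solution for $\Gamma=0$, and put $\xi_0=\xi(w_0)$. Since $c_1=(I-\mathcal D_1\mathcal N_0)\xi_0$, we have $\|\xi_0\|\ge1/(3r)$. The equation for $w$ becomes

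$$\mathcal J(w-w_0)=\tau\Gamma\xi(w).\tag{5.8}$$

**Step 2: The law of one answer.** Equation (5.8) is affine in $w$ and almost surely has exactly one solution. The coarea formula, in its Kac–Rice form [2, Chapter 6], gives the joint law of $(w,\Gamma)$ as

$$|\det(\mathcal J-\tau\Gamma\mathcal D_1)|\ \varphi_{\tau\|\xi(w)\|}\big(\mathcal J(w-w_0)\big)\,dw\ \mathbf Q_w(d\Gamma).\tag{5.9}$$

Here $\varphi_\rho$ is the density of $N(0,\rho^2I)$ on $X'^\perp$, and $\mathbf Q_w$ is the standard Gaussian law conditioned on the linear constraint (5.8).

Compare (5.9) with the law under which

$$w=w_0+\tau\|\xi_0\|\mathcal J^{-1}g,\tag{5.10}$$

with $g$ standard Gaussian, and $\Gamma$ is then drawn from $\mathbf Q_w$. Under this law, $\|g\|\le n$ and $\|\Gamma\|\le3n$ outside a negligible event. These bounds imply $\|\xi(w)\|/\|\xi_0\|=1+O(\tau r^4)$ and $\|\tau\mathcal J^{-1}\Gamma\mathcal D_1\|=O(\tau r^4)$. The ratio of the two densities is then $1+O(\tau r^8)$. So the two laws are within $O(\tau r^8)$ in total variation.

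Under $\mathbf Q_w$, the restriction of $\Gamma$ to $X^\perp\cap\xi(w)^\perp$ is standard Gaussian. Resampling it after the call therefore changes the joint law by $O(\tau r^8)$. By induction, the true and resampled sequences of answers are within $O(m\tau r^8)$ in total variation.

**Step 3: The exploration.** The exploration runs the algorithm and answers each call as follows. It draws $\Gamma$ itself. A product with the current $\mathcal T$ or $\mathcal N$ then costs one step. By (5.7),

$$w=\mathcal Nc_1+\mathcal N(I-\mathcal D\mathcal T)^{-1}\mathcal D\mathcal Nc_1.$$

Since $\|\mathcal T-\gamma\mathcal W\|\le\tau r^3$, one use of Lemma 5.3 reduces the residual of a system with matrix $I-\mathcal D\mathcal T$ by the factor $2\tau r^4$. Five rounds of iterative refinement give $\tilde w\in X'^\perp$ with $\|\tilde w-w\|\le\tau^3$. The exploration answers as if the solution were $\tilde w+\tau^2g'$, where $g'$ is a new standard Gaussian vector of $X'^\perp$. If no admissible $\bar{\mathcal T}$ exists, it stops with an arbitrary output.

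Given everything else, the laws of $\tilde w+\tau^2g'$ and $w+\tau^2g'$ are within $\tau$ in total variation. The Gaussian vector (5.10) has covariance at least $(\tau/9r^2)^2I$, so adding $\tau^2g'$ changes its law by $O(\tau r^8)$. By Step 2, the laws of $w+\tau^2g'$ and $w$, given the previous answers, are thus within $O(\tau r^8)$.

We can therefore couple the simulated and resampled answers call by call. After averaging over the links and $\mathcal W$, the coupling fails with probability $O(m\tau r^8)$ plus the probability that some use of Lemma 5.3 fails. The proofs of Lemma 3.1 and Theorem 5.2 bound the latter by $O(r^{-4})$. The total error is less than $r^{-2}$, and the number of steps is at most $1+Cm\log r\le L-2$. $\square$

### 5.5 Lower bounds on the number of Newton systems

We return to a general product $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ with the trace inner product.

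**Theorem 5.5.** *There are absolute constants $c_0>0$ and $r_0$ with the following property. Let $\bar r=\max_jr_j\ge r_0$. There is a probability distribution on transformations $\mathcal A$ of $\mathcal V$, all satisfying*

$$\|\mathcal A\|\le2\bar r,\qquad\langle h,\mathcal Ah\rangle\ge\frac{\|h\|^2}{2\bar r}\quad(h\in\mathcal V),$$

*such that the following holds for $q=e-\mathcal Ae$. Any deterministic or randomized algorithm that is given $q$ and makes at most $c_0\sqrt{\bar r}/\log^2\bar r$ calls (1.1) has probability at most $1/\bar r$ of returning a pair with*

$$x,s\in\mathcal K,\qquad\|s-\mathcal Ax-q\|\le\frac1{20},\qquad\langle x,s\rangle\le\frac{\bar r}2.\tag{5.11}$$

*Proof.* We consider two cases.

**Case 1:** $\mathcal V=\mathbb S^r$. We use the distribution (3.2), and prove the assertion even with $r/2+1$ in place of $r/2$. By Lemma 2.1, the algorithm can be run with calls (2.2), where one more call provides $q$. For small $c_0$, Lemma 5.4 applies.

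Let $(x,s)$ be the output of the resulting exploration. Add one forward step with $h=x+s$, so that $x+s\in E$. By Theorem 5.2 and (4-b), with probability at least $1-2r^{-2}$, properties (3-a) and (3-b) hold and

$$|\langle\hat a_{L-1},x+s\rangle|\le\nu_1\|x+s\|\le\frac{\|x+s\|}{5\sqrt r}.\tag{5.12}$$

The last inequality holds once $C_1\chi\le1/5$. By Lemma 5.4, the true output satisfies (5.12) with probability at least $1-3r^{-2}$. Lemmas 3.1 and 3.2 then bound the success probability by $4r^{-2}\le1/r$.

**Case 2:** $\mathcal V$ is arbitrary. A simple algebra of rank $\bar r\ge4$ is an algebra of real, complex or quaternionic Hermitian matrices [9]. Hence $\mathcal V$ contains a copy of $\mathbb S^{\bar r}$. The orthogonal projection onto it takes the real part of one component, and so maps $\mathcal K$ into the semidefinite cone.

Let $\mathcal A$ act as in Case 1 on this copy, and as the identity on its orthogonal complement. We mark the two parts by the subscripts $1$ and $2$. By block elimination, a call with $\mathcal H$ reduces to one call on $\mathbb S^{\bar r}$ with

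$$\mathcal H_{11}-\mathcal H_{12}(I+\mathcal H_{22})^{-1}\mathcal H_{21}.$$

This is a Schur complement of a monotone transformation, and hence is monotone.

If (5.11) holds, then $\|s_2-x_2\|\le1/20$, so $\langle x_2,s_2\rangle\ge-1$. Thus $(x_1,s_1)$ has residual at most $1/20$ and gap at most $\bar r/2+1$, and Case 1 applies. $\square$

**Corollary 5.6.** *Fix $\kappa\ge0$, $N\ge1$ and $k>0$, and let $r^{-k}\le\varepsilon\le r/(2N)$. Consider the Cartesian $P_*(\kappa)$-SCLCPs on an algebra of rank $r$ with $N$ simple factors for which $(e,e)$ is feasible. The number of calls (1.1) needed in the worst case to find, with probability at least $1/2$, a feasible pair with $\langle x,s\rangle\le\varepsilon$ is*

$$\Omega\left(\frac{\sqrt r}{\log^2r}\right)\qquad\text{and}\qquad O(\sqrt r\log r),$$

*with constants depending only on $\kappa$, $N$ and $k$.*

*Proof.* The lower bound follows from Theorem 5.5, since $r/N\le\bar r\le r$ and monotone transformations have the Cartesian $P_*(\kappa)$-property. The upper bound is the small-update bound $O((1+2\kappa)\sqrt r\log\frac r\varepsilon)$ of [5, Theorem 5.12], in which each iteration uses one call. $\square$

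## 6 Conclusions and Remarks

We have shown that $\Omega(\sqrt r/\log^2r)$ Newton systems are necessary for the monotone semidefinite LCP, even with randomization, arbitrary monotone scalings, adjoint systems and exact arithmetic. On these problems, at polynomially small accuracy, no kernel function, neighborhood or step-size rule can reduce the known number of Newton systems by more than a polylogarithmic factor. The result counts calls to the oracle (1.1). It is not a running-time bound for methods that read the entries of $\mathcal A$.

Several questions are not answered here. The proof loses one logarithm in the likelihood ratio and one in the simulation of a solve. It does not show that the factor $\log\frac1\varepsilon$, or any dependence on $\kappa$, is necessary. It needs a simple factor of large rank, since a link is hidden among the rank-one directions of that factor. Finally, Lemma 5.3 uses the independence of the initial and final spaces of $\mathcal W_0$. The argument therefore does not cover self-adjoint $\mathcal A$, linear semidefinite optimization, or systems such as $\mathcal A^*\mathcal H\mathcal A+\mathcal H'$ counted as a single call.
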